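\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\title{Exact spherical attractors in finite threshold-linear recurrent neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recurrent network with a continuum of neurons on the sphere $S^d$ and cosine connectivity can store a direction on a $d$-dimensional sphere of fixed points, embedded in $d+1$ dimensions. Sampling finitely many neurons breaks the rotational symmetry and usually destroys this manifold. Here we ask when it can survive exactly. We consider finite threshold-linear networks with reciprocal connections and positive inputs, and manifolds on which at least one neuron crosses its threshold. We show that every such closed $d$-dimensional manifold of fixed points, with activations spanning $d+1$ dimensions, is the boundary of a convex polytope. For $d\geq4$ it must contain two exactly opposed neurons, one of which fires on at least half of the manifold. This holds for any size and rank of the network. For $d\leq3$, in contrast, we construct stable spheres with arbitrarily small firing fields from right-angled hyperbolic polytopes, and we show that all sparsest solutions without opposed neurons have this origin. Finally, we classify the networks with identical neurons at distinct points of $S^d$, $d\geq2$, and a constant-plus-cosine kernel. Unless the bump of activity is a hemisphere, only two arrangements keep an exact sphere: the 12 vertices of the icosahedron and the 120 vertices of the 600-cell.
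\end{abstract}

\section*{Introduction}

Continuous attractor networks hold a variable in memory as a position on a manifold of stable states. In the classical models this manifold comes from a symmetry of the connectivity \citep{benyishai,zhang}. \citet{dibernardo} developed this mechanism for compact groups in their theory of equivariant recurrent neural networks (RNNs). One of their examples is the spherical RNN, which stores a direction in space on a two-dimensional sphere of fixed points embedded in three dimensions. This example is particularly fragile at finite size, because the sphere has no fine regular grid. When they place sigmoidal neurons on a Fibonacci lattice, activity drifts along the sphere and ends at one of two points.

On the ring, drift can be removed altogether. \citet{noorman} showed that a few threshold-linear neurons with cosine connectivity have an exact ring of fixed points at special values of the coupling, and suggested that larger networks might represent variables of higher dimension. Their tuning exploits a feature of the circle: as the bump moves, the successive sets of active neurons are translates of each other, so that one condition makes all of them marginally stable. On a finely sampled sphere the active sets are not equivalent. Can finitely many neurons nevertheless keep the whole manifold of a spherical RNN, with its embedding dimension and with localized tuning?

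Here we answer this question for threshold-linear networks with reciprocal connections and positive inputs, and find that the answer changes between dimensions three and four. We start with explicit examples, including a rank three spherical RNN with twelve neurons and a stable sphere of fixed points. We then study all closed $d$-dimensional manifolds of fixed points whose activations span $d+1$ dimensions and on which some neuron crosses its threshold. Such manifolds are easy to obtain for every $d$ from \emph{push--pull pairs}, in which two opposed neurons jointly act as one linear unit. Our main result is that they exist without push--pull pairs if and only if $d\leq3$ (Theorems~\ref{th:bound} and~\ref{th:construction}). Among these, the solutions in which at most $d+1$ neurons fire at once correspond to compact right-angled hyperbolic polytopes (Theorem~\ref{th:converse}). We finally return to spherical RNNs with identical neurons at distinct points, and list all arrangements and couplings that admit such a manifold for $d\geq2$, with or without push--pull pairs (Theorem~\ref{th:classification}).

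\section{Finite threshold-linear networks}\label{sec:model}

We study $N$ neurons whose activations follow
\begin{equation}\label{eq:rnn}
x_i^{t+1}=x_i^t+\Delta t\Big(-x_i^t+\sum_{j}w_jJ_{ij}\Phi[x_j^t]\Big),\qquad \Phi[x]=\max(1+x,0).
\end{equation}
Throughout, the connections are reciprocal, $J_{ij}=J_{ji}$, and the weights $w_j$ are positive. The choice $w_j=1/N$ gives the equations of \citet{dibernardo}. Their framework allows any $\Phi$, and their examples use $1+\tanh x$. All of our results concern the threshold-linear function in Eq.~\eqref{eq:rnn}.

We write $z=\one+x$, $z^\pm=\max(\pm z,0)$ and $W_{ij}=J_{ij}w_j$. The firing rates are $r=z^+$, and fixed points obey
\begin{equation}\label{eq:fp}
z=\one+Wz^+ .
\end{equation}
Any symmetric threshold-linear network with inputs $b_i>0$ takes this form, with $w_i=b_i^2$, once the total input to neuron $i$ is divided by $b_i$.

The matrix $W$ is self-adjoint for $\langle a,a'\rangle=\sum_iw_ia_ia'_i$. Two fixed points $z,z'$ therefore satisfy $\langle z'^+,z-\one\rangle=\langle z^+,z'-\one\rangle$. In terms of the total rate $m(z)=\langle\one,z^+\rangle$, this reads
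\begin{equation}\label{eq:reciprocity}
\langle z^+,z'^-\rangle-\langle z'^+,z^-\rangle=m(z')-m(z).
\end{equation}
The left side vanishes when $z$ and $z'$ have the same active neurons. Hence $m$ takes finitely many values on fixed points, and is constant on every connected set of fixed points.

By a \emph{fixed-point manifold} of intrinsic dimension $d\geq1$ we mean a compact, connected topological $d$-manifold $\M$ without boundary that consists of fixed points. It need not be a group orbit. We write $n=d+1$ and use the following terms.
\begin{itemize}
\item The \emph{embedding dimension} of $\M$ is the dimension of its affine hull in the space of activations. It is at least $n$, and $\M$ is \emph{minimal} if it equals $n$.
\item A neuron is \emph{switching} if $z_i$ takes both positive and negative values on $\M$. The manifold is \emph{non-linear} if some neuron is switching.
\item Two switching neurons form a \emph{push--pull pair} if $z_j=-\lambda z_i$ on $\M$ for some $\lambda>0$.
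\end{itemize}
If no neuron switches, Eq.~\eqref{eq:fp} is affine on the convex hull of $\M$, which is then filled with fixed points. A manifold that is isolated from the other fixed points is therefore always non-linear.

A \emph{spherical RNN} on $S^d$ is a network with
\begin{equation}\label{eq:spherical}
J_{ij}=J_0+J_1\,\xi_i\cdot\xi_j,\qquad \xi_i\in\R^{n}\setminus\{0\}.
\end{equation}
Neuron $i$ has preferred direction $u_i=\xi_i/|\xi_i|$ and gain $|\xi_i|$. The network is \emph{homogeneous} if $w_i=1/N$ and the $\xi_i=u_i$ are distinct unit vectors. Up to the normalization of $J_1$, the homogeneous case with $d=2$ and $J_0=0$ is the finite rank three connectivity of \citet{dibernardo}. Every fixed point of a spherical RNN has the form
\begin{equation}\label{eq:kappa}
z_i=\xi_i\cdot\kappa-h,\qquad \kappa=J_1\sum_jw_j\xi_jz_j^+,\qquad h=-1-J_0m .
\end{equation}
The effective threshold $h$ is constant on a fixed-point manifold, because $m$ is. A $d$-dimensional fixed-point manifold of a spherical RNN is thus automatically minimal, and $\kappa$ is a coordinate on its affine hull. A push--pull relation extends to this hull, and evaluating it at $\kappa=0$ gives $h=0$. Push--pull pairs can therefore occur only when the bump of activity is a hemisphere.

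\section{Regular polytopes as continuous attractors}\label{sec:regular}

We first exhibit homogeneous spherical RNNs with exact, stable spheres of fixed points. We recall how an energy function controls stability, and then apply it to neurons placed on the vertices of regular polytopes.

\subsection{Energy and ground states}

The energy of a rate vector $r\geq0$ is \citep{hahnloser}
\[
E(r)=\tfrac12\langle r,r-Wr\rangle-\langle\one,r\rangle .
\]
A minimizer of $E$ on $r\geq0$ satisfies $r=(\one+Wr)^+$, so that $z=\one+Wr$ is a fixed point. We call these fixed points \emph{ground states}. The following standard fact is proved for the dynamics~\eqref{eq:rnn} in Appendix~\ref{app:stability}.

\begin{lemma}\label{lem:stability}
Suppose that $E(r)\to\infty$ as $|r|\to\infty$ with $r\geq0$, and that $\Delta t$ is sufficiently small. Then the ground states form an asymptotically stable set. A fixed point is unstable if $E$ can be lowered by arbitrarily small changes in the rates of its active neurons.
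\end{lemma}

All statements about stability below are meant for small $\Delta t$. Flat sets of ground states arise from an argument of \citet{motzkin}.

\begin{lemma}\label{lem:clique}
Suppose that $\delta_{ij}/w_i-J_{ij}=\gamma+D_{ij}$ with $\gamma>0$, $D_{ij}\geq0$ and $D_{ii}=0$. Call a set of neurons a clique if $D$ vanishes on all its pairs. Then the rates of the ground states are exactly the vectors $r\geq0$ that are supported on a clique and have $m=1/\gamma$. The ground states form a stable set, and all other fixed points are unstable.
\end{lemma}

Indeed, with $y_i=w_ir_i$ we have
\[
E=\tfrac12\sum_{i,j}D_{ij}y_iy_j+\tfrac{\gamma}{2}m^2-m ,
\]
which grows at infinity and has the stated minimizers. At a fixed point some neuron is active, and $\partial E/\partial y_i=0$ for each active neuron. If the active neurons form a clique, this gives $m=1/\gamma$. Otherwise two of them have $D_{ij}>0$, and transferring a small amount $\epsilon$ from $y_j$ to $y_i$ lowers $E$ by $D_{ij}\epsilon^2$. Lemma~\ref{lem:stability} gives the rest.

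\subsection{Narrow bumps}\label{sec:narrow}

Let the $u_i$ be the vertices of a regular icosahedron $Q\subset\R^3$, with $N=12$, or of a regular 600-cell $Q\subset\R^4$, with $N=120$. Adjacent vertices have scalar product $c=1/\sqrt5$ and $c=(1+\sqrt5)/4$, respectively. All other pairs of distinct vertices have a smaller scalar product, and the sets of pairwise adjacent vertices are the faces of $\partial Q$. Consider the homogeneous network with
\begin{equation}\label{eq:narrow}
J_1=\frac{N}{1-c},\qquad J_0<-cJ_1 .
\end{equation}
Lemma~\ref{lem:clique} applies with $\gamma=-J_0-cJ_1$ and $D_{ij}=J_1(c-u_i\cdot u_j)$ for $i\neq j$. Setting $q=\gamma\sum_jy_ju_j$, the ground states are
\[
z_i=\frac{J_1}{\gamma}\,(u_i\cdot q-c),\qquad q\in\partial Q .
\]
They form a stable, non-linear sphere with $h>0$. The rates are proportional to the barycentric coordinates of $q$.

The same computation applies to the cross-polytope in any dimension, with $N=2n$ and $c=0$. In that case $h=0$ and the neurons form $n$ push--pull pairs.

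\subsection{Broad bumps in the rank three model}\label{sec:broad}

Uniform inhibition is not needed. For the icosahedron or the 600-cell, write $g=J_1/N$ and take
\begin{equation}\label{eq:broad}
J_0=0,\qquad \frac1g=\frac Nn-1+c .
\end{equation}
We show that the ground states are $z_i=1+u_i\cdot q/c$ with $q\in\partial Q$. Consider
\[
L(r,\kappa)=\tfrac12\sum_ir_i^2-\sum_ir_i(1+u_i\cdot\kappa)+\frac{|\kappa|^2}{2g}.
\]
Its minimum over $\kappa$ is $NE(r)$. Its minimum over $r\geq0$ is
\[
U(\kappa)=\frac{|\kappa|^2}{2g}-\tfrac12\sum_i\big((1+u_i\cdot\kappa)^+\big)^2
=-\frac N2-\frac{1-c}{2}|\kappa|^2+\tfrac12\sum_i\big((u_i\cdot\kappa-1)^+\big)^2 .
\]
The second equality uses $(a^+)^2=a^2-(a^-)^2$, the symmetry $Q=-Q$, and $\sum_iu_iu_i^T=(N/n)I$.

Any $\kappa$ can be written as $(1-c)\kappa=\sum_iy_iu_i$ with $y\geq0$ supported on a facet of $Q$. With $Y=\sum_iy_i$, we then have $(1-c)^2|\kappa|^2=(1-c)\sum_iy_i^2+cY^2$. Applying $\frac12(a^+)^2\geq y_ia-\frac12y_i^2$ to the $i$-th term of $U$ gives
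\begin{equation}\label{eq:Ubound}
U(\kappa)+\frac N2\geq\frac{c}{2(1-c)}Y^2-Y .
\end{equation}
The right side is smallest at $Y=(1-c)/c$, that is, when $c\kappa\in\partial Q$. There $(u_i\cdot\kappa-1)^+=y_i$ for all $i$, and Eq.~\eqref{eq:Ubound} is an equality. This identifies the ground states. By Eq.~\eqref{eq:Ubound}, a bound on $L$ bounds $\kappa$ and then $r$, so Lemma~\ref{lem:stability} applies.

In summary, the rank three spherical RNN on the icosahedron has a stable sphere of fixed points at $J_1=(45-3\sqrt5)/11\approx3.48$. This sphere has $h=-1$, and it is non-linear because $c<1$.

\section{Minimal manifolds in reciprocal RNNs}\label{sec:general}

The examples with $h\neq0$ stop at $d=3$. We now show that this limit persists for arbitrary reciprocal connectivity. We then construct large networks for $d\leq3$, and characterize the sparsest ones. The geometric facts that we use are collected in Appendix~\ref{app:geometry}.

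\subsection{Convexity and the bound on the dimension}\label{sec:bound}

In a polytope of dimension $d+1$, \emph{facets} and \emph{ridges} are the faces of dimension $d$ and $d-1$. The next result makes no assumption on the size or rank of the network, or on stability.

\begin{theorem}\label{th:bound}
Let $\M$ be a minimal, non-linear fixed-point manifold of intrinsic dimension $d$ in a network~\eqref{eq:rnn}. Then $\M$ is the boundary of a convex polytope $\Pi$. If $d\geq2$ and there is no push--pull pair, then every $(d-2)$-dimensional face of $\Pi$ lies in at least five facets, and $d\leq3$.
\end{theorem}

\paragraph{Convexity.}
Let $V$ be the affine hull of $\M$, let $m^*$ be the value of $m$ on $\M$, and set
\[
\Pi=\{z\in V: m(z)\leq m^*\}.
\]
This is a convex polyhedron containing $\M$, so it has interior points in $V$. The function $m$ is a positive combination of the convex functions $z_i^+$. It is therefore affine on a convex set if and only if no $z_i$ takes both signs on that set.

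If $m=m^*$ at an interior point of $\Pi$, convexity makes $m$ constant on $\Pi$, and no neuron switches. Hence $m<m^*$ in the interior, and $\M\subset\partial\Pi$. By invariance of domain, $\M$ is open in the $d$-manifold $\partial\Pi$, and so it is a compact component of $\partial\Pi$. It follows that $\Pi$ is bounded and $\M=\partial\Pi$.

\paragraph{Exchange of neurons.}
The polytope has two properties.
\begin{enumerate}
\item[(P1)] On the relative interior of a facet, each switching neuron is either everywhere positive (\emph{on}) or everywhere negative (\emph{off}).
\item[(P2)] If the facets $A$ and $B$ share a ridge, some switching neuron is on in $A$ and off in $B$, and another is off in $A$ and on in $B$. Both vanish on the ridge.
\end{enumerate}
For (P1), $m$ is constant on a facet, so no neuron takes both signs there. A neuron that vanishes on the whole facet has constant sign on $\Pi$, and is not switching.

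For (P2), choose $z$ and $z'$ in the relative interiors of $A$ and $B$. If every switching neuron had the same state in both facets, $m$ would be affine, hence equal to $m^*$, on the segment from $z$ to $z'$. This is impossible because the segment passes through the interior of $\Pi$. One of $\langle z^+,z'^-\rangle$ and $\langle z'^+,z^-\rangle$ is therefore positive. By Eq.~\eqref{eq:reciprocity} they are equal, so both are positive, which gives the two neurons. They vanish on $A\cap B$ by continuity.

\paragraph{Cycles of facets.}
Let $d\geq2$. The facets containing a given $(d-2)$-dimensional face form a cycle $A_1,\dots,A_k$, with ridges $R_a=A_a\cap A_{a+1}$ and indices taken modulo $k$. By (P2), some neuron $i$ turns off at $R_1$. Going around the cycle, it must turn on again at another ridge $R_a$, and it vanishes on $R_1\cup R_a$. If $a=2$ or $a=k$, these two ridges lie in one facet and span its hyperplane, which contradicts (P1). Hence $k\geq4$.

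If $k=4$, then $a=3$. The same reasoning applies to a neuron $j$ that turns on at $R_1$. The non-constant affine functions $z_i$ and $z_j$ then both vanish on $R_1\cup R_3$, whose affine hull has dimension at least $d$. They are therefore proportional. As they have opposite signs in $A_1$, they form a push--pull pair.

Without push--pull pairs we thus have $k\geq5$. Equivalently, every two-dimensional face of the polar polytope of $\Pi$ has at least five sides. \citet{kalai} proved that every convex polytope of dimension at least five has a triangular or quadrilateral two-dimensional face. Hence $d+1\leq4$, which completes the proof.

\medskip
In summary, a minimal non-linear manifold is always a sphere. For instance, it cannot be a torus in three dimensions. For $d\geq4$ it has a push--pull pair, and since exactly one member of the pair fires at almost every point, some neuron fires on at least half of the area of $\M$. For a spherical RNN with $d\geq4$, a non-linear $d$-dimensional manifold must have $h=0$, whatever the positions, gains and weights. In particular there is none when $J_0\geq0$.

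\subsection{Spheres from right-angled hyperbolic polytopes}\label{sec:construction}

For $d\leq3$, firing fields can be as small as desired. The implied constants below depend only on $d$.

\begin{theorem}\label{th:construction}
Let $d\in\{1,2,3\}$. For arbitrarily large $N$ there is a spherical RNN on $S^d$ whose ground states form a stable, minimal, non-linear $d$-sphere without push--pull pairs, and whose other fixed points are unstable. Moreover:
\begin{enumerate}
\item[(i)] the directions $u_i$ have separation and covering radius of order $N^{-1/d}$, the gains are $1+O(N^{-2/d})$, and the weights are of order $1/N$;
\item[(ii)] on the sphere, $|\kappa|$ is constant up to a relative error $O(N^{-2/d})$;
\item[(iii)] on the sphere, at most $d+1$ neurons fire at once, all within an angle $O(N^{-1/d})$ of $\kappa$.
\end{enumerate}
\end{theorem}

\paragraph{From a polytope to a network.}
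Let $K$ be a compact right-angled polytope in hyperbolic space $\mathbb H^n$. In the Klein model, with the origin in the interior of $K$, its facets are given by inequalities $\xi_i\cdot p\leq1$ with $|\xi_i|>1$. The polar polytope $Q=\operatorname{conv}\{\xi_i\}$ is simplicial, and the right angles mean that
\begin{equation}\label{eq:orth}
\xi_i\cdot\xi_j=1\quad\text{whenever $\xi_i$ and $\xi_j$ are adjacent in $Q$.}
\end{equation}

We use an elementary observation.
\begin{enumerate}
\item[(O)] An affine function that is positive at a vertex $v$ of a polytope, and zero at all its neighbours $v_a$, is negative at all remaining vertices.
\end{enumerate}
Indeed, a remaining vertex can be written as $v+\sum_a\lambda_a(v_a-v)$ with $\lambda_a\geq0$. We have $\sum_a\lambda_a>1$, since a vertex is not a convex combination of other vertices.

Applied to $q\mapsto\xi_i\cdot q-1$, (O) gives $\xi_i\cdot\xi_j<1$ for distinct non-adjacent vertices. Every set $\sigma$ of pairwise adjacent vertices then spans a proper face of $Q$, because the function $\sum_{i\in\sigma}(\xi_i\cdot q-1)/(|\xi_i|^2-1)$ equals $1$ at these vertices, is at most $0$ at the others, and is negative at the origin.

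We assign one neuron to each $\xi_i$ and set
\begin{equation}\label{eq:weights}
J_1=\sum_j\frac{1}{|\xi_j|^2-1},\qquad w_i=\frac{1}{J_1(|\xi_i|^2-1)},\qquad J_0<-J_1 .
\end{equation}
Lemma~\ref{lem:clique} applies with $\gamma=-J_0-J_1$ and $D_{ij}=J_1(1-\xi_i\cdot\xi_j)$ for $i\neq j$. Its cliques are the faces of $\partial Q$, so the ground states are
\begin{equation}\label{eq:hypsphere}
z_i=\frac{J_1}{\gamma}\,(\xi_i\cdot q-1),\qquad q\in\partial Q .
\end{equation}
This is a non-linear $d$-sphere with $\kappa=J_1q/\gamma$ and at most $n$ active neurons. It has $h>0$, and hence no push--pull pair.

\paragraph{Large round polytopes.}
The spaces $\mathbb H^2$, $\mathbb H^3$ and $\mathbb H^4$ are tiled by right-angled pentagons, dodecahedra and 120-cells, respectively. We call the hyperplanes spanned by the facets of the tiles \emph{walls}. Following \citet{scott} and \citet{agol}, we let $K_T$ be the intersection of all closed half-spaces that are bounded by a wall and contain the ball $B(o,T)$ around the origin $o$. We claim that, for a constant $C$,
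\begin{equation}\label{eq:sandwich}
B(o,T)\subset K_T\subset B(o,T+C).
\end{equation}

To see this, consider a geodesic ray from a point $p$. The walls that miss $p$ enclose it in a cell made of at most $2^n$ tiles, so the ray crosses one of them. For $C$ large enough, this wall strictly separates $p$ from the horoball that is centred at the end of the ray and lies at distance $C$ from $p$. The separation, which includes the end point, persists under small changes of the ray. The symmetry group of the tiling acts cocompactly on rays, so one value of $C$ works for all of them. If $p$ is at distance at least $T+C$ from $o$ and the ray passes through $o$, the horoball contains $B(o,T)$. Hence $p\notin K_T$, which proves Eq.~\eqref{eq:sandwich}.

The walls are locally finite, and two walls that meet are orthogonal. Thus $K_T$ is a compact right-angled polytope, to which we apply Eq.~\eqref{eq:weights}. Its facet hyperplanes lie at distances $\varrho_i\in[T,T+C]$ from $o$, so that $|\xi_i|=\coth\varrho_i=1+O(e^{-2T})$ as $T\to\infty$. For $i\neq j$, the inequality $\xi_i\cdot\xi_j\leq1$ gives $u_i\cdot u_j\leq\tanh^2(T+C)$. Every unit vector $\omega$ lies outside $K_T$, so $u_i\cdot\omega>\tanh T$ for some $i$. The separation and the covering radius are therefore both of order $e^{-T}$, and $N$ is of order $e^{dT}$. The weights sum to one and are proportional to $\sinh^2\varrho_i$, so they are of order $1/N$. This proves (i).

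By polarity, $1\leq|q|\leq\coth T$ on $\partial Q$, which gives (ii). Finally, neuron $i$ fires only if $u_i\cdot q/|q|>\tanh^2T$, which gives (iii).

\subsection{The geometry of the sparsest spheres}

Every facet has at least $d+1$ active neurons, as the first step below shows. When this number is never exceeded and there is no push--pull pair, hyperbolic geometry is forced.

\begin{theorem}\label{th:converse}
Let $\M=\partial\Pi$ be a minimal, non-linear fixed-point manifold of a network~\eqref{eq:rnn}. Suppose that there is no push--pull pair and that at most $d+1$ neurons fire at each point of $\M$. Then $\Pi$ is simplicial, and the neurons that fire somewhere on $\M$ correspond one-to-one to its vertices $v_i$. The matrix $G_{ij}=z_i(v_j)$ is the Gram matrix of outward normals to the facets of a compact right-angled polytope in $\mathbb H^{d+1}$, combinatorially dual to $\Pi$.
\end{theorem}

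By (P2), each ridge of a facet $A$ supplies a switching neuron that is on in $A$ and vanishes on that ridge. By (P1), different ridges supply different neurons. As $A$ has at least $d+1$ ridges, it has exactly $d+1$ and is a simplex. Its active neurons are proportional to its barycentric coordinates. At each vertex of $\Pi$, exactly one neuron is therefore active, and it vanishes at all neighbouring vertices. By (O) it is negative at the remaining vertices. This gives the one-to-one correspondence.

We have $G_{ii}=m^*/w_i$. Applying Eq.~\eqref{eq:reciprocity} to the fixed points $v_i$ and $v_j$ gives $G_{ij}=G_{ji}$. Identify $V$ with $\R^n$, lift the vertices to $\hat v_i=(v_i,1)\in\R^{n+1}$, and extend each $z_i$ linearly. Every linear relation among the $\hat v_j$ holds among the columns of $G$, and by symmetry among its rows. Hence there is a symmetric bilinear form $\beta$ on $\R^{n+1}$ with $\beta(\hat v_i,\hat v_j)=G_{ij}$, and $\beta(\hat v_i,\cdot)=z_i$.

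Let the facets $A$ and $B$ share a ridge $R$, and let $v_i$ and $v_j$ be their respective vertices outside $R$. By (P1), $G_{ij}<0$. The lifted vertices of $A\cup B$ form a basis of $\R^{n+1}$. In this basis $\beta$ is diagonal and positive, apart from one $2\times2$ block with determinant $\Delta=G_{ii}G_{jj}-G_{ij}^2$.

If $\Delta=0$, then $i$ and $j$ form a push--pull pair. If $\Delta>0$, then $\beta$ is positive definite. Euclidean vectors that lie in an open half-space and have pairwise non-positive scalar products are linearly independent. In that case $\Pi$ is a simplex, so $v_i$ and $v_j$ are adjacent, which contradicts $G_{ij}<0$. Hence $\Delta<0$, and $\beta$ has signature $(n,1)$.

The cone $\{p:\beta(\hat v_a,p)\leq0\text{ for all }a\}$ has one extreme ray for each facet of $\Pi$. The rays of $A$ and $B$ are spanned by
\[
p_A=\hat v_j-\frac{G_{ij}}{G_{ii}}\hat v_i,\qquad p_B=\hat v_i-\frac{G_{ij}}{G_{jj}}\hat v_j .
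\]
They satisfy $\beta(p_A,p_A)=\Delta/G_{ii}<0$ and $\beta(p_A,p_B)=-G_{ij}\Delta/(G_{ii}G_{jj})<0$. Since any two facets are joined by a chain of adjacent facets, all extreme rays are timelike and lie inside the same half of the light cone. The cone therefore defines a compact polytope in $\mathbb H^n$, with outward normals $\hat v_i$. Adjacent normals are orthogonal, which completes the proof.

\medskip
For $d\geq2$ these solutions are rigid. The graph of pairs of neurons that fire together determines the reflection group of the polytope, and by Mostow rigidity it determines $G_{ij}/\sqrt{G_{ii}G_{jj}}$. Given the weights and the total rate, this graph thus fixes the activations of all neurons that ever fire, including their values below threshold. For $d=2$, Sec.~\ref{sec:construction} and the theorem of Pogorelov and Andreev identify the graphs that occur. They are the triangulations of the sphere, other than the tetrahedron, in which every 3-cycle bounds a face and every 4-cycle has a chord.

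\section{Examples of finite homogeneous RNNs}

We now return to identical neurons with $w_i=1/N$. We classify the spherical case, and then give two short examples on other domains.

\subsection{Spherical RNNs}

\begin{theorem}\label{th:classification}
Let $d\geq2$, and fix distinct unit vectors $u_i\in S^d$ and a coupling $J_1$. The homogeneous spherical RNN has a non-linear $d$-dimensional fixed-point manifold for some $J_0$ if and only if one of the following holds:
\begin{enumerate}
\item[(i)] the set $\{u_i\}$ is centrally symmetric, $\sum_iu_iu_i^T=(N/n)I$, and $J_1=2n$;
\item[(ii)] $d=2$, the $u_i$ form a regular icosahedron, and $J_1=15+3\sqrt5$ or $J_1=(45-3\sqrt5)/11$;
\item[(iii)] $d=3$, the $u_i$ form a regular 600-cell, and $J_1=120(3+\sqrt5)$ or $J_1=480/(117+\sqrt5)$.
\end{enumerate}
The manifold has $h=0$ in case (i), and $h\neq0$ in the other two.
\end{theorem}

The couplings in (ii) and (iii) are those of Eqs.~\eqref{eq:narrow} and~\eqref{eq:broad}, so these cases occur. Now let $\M=\partial\Pi$ be any such manifold. In the coordinate $\kappa$, with $g=J_1/N\neq0$, its points satisfy
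\begin{equation}\label{eq:hom}
\kappa=g\sum_iu_i\,(u_i\cdot\kappa-h)^+ .
\end{equation}

\subsubsection{Hemispheric bumps}

If $h=0$, the origin has $m=0<m^*$ and is interior to $\Pi$. By homogeneity, Eq.~\eqref{eq:hom} holds on all of $\R^n$. If $-u_i$ were not a preferred direction, exactly one term would fail to be differentiable at a generic point of $u_i^\perp$, which is impossible. The set is therefore centrally symmetric, and Eq.~\eqref{eq:hom} becomes $\frac g2\sum_iu_iu_i^T=I$. Taking the trace gives (i).

Conversely, under (i), Eq.~\eqref{eq:hom} holds identically with $h=0$. For $J_0<0$, the level set $\frac1N\sum_i(u_i\cdot\kappa)^+=-1/J_0$ is then a non-linear sphere of fixed points.

\subsubsection{The polar polytope}

From now on $h\neq0$. There is no push--pull pair, so $d\in\{2,3\}$ by Theorem~\ref{th:bound}. For a facet $A$, let $\sigma_A$ consist of the switching neurons that are on in $A$ and of the non-switching neurons that are non-negative on $\Pi$. Set
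\[
s_A=\sum_{i\in\sigma_A}u_i,\qquad C_A=\sum_{i\in\sigma_A}u_iu_i^T .
\]
Within $\Pi$, near a relative interior point of $A$, we have $Nm=s_A\cdot\kappa-h|\sigma_A|$. Hence $s_A$ is an outward normal of $A$, and $s_A\cdot\kappa=Nm^*+h|\sigma_A|$ on $A$.

Consider a ridge $A\cap B$. By (P2), some $u$ satisfies $u\cdot\kappa=h$ on it. As $h\neq0$, the ridge spans a linear subspace of dimension $n-1$, and the solutions $u$ form a line. A line contains at most two unit vectors. By (P2) again, $\sigma_A\setminus\sigma_B=\{i\}$ and $\sigma_B\setminus\sigma_A=\{j\}$ for exactly two neurons. Consequently $\nu=|\sigma_A|$ and $\mu=Nm^*+h\nu$ do not depend on $A$.

The outward normals of a polytope have a vanishing positive combination. Evaluating it at an interior point shows that $\mu>0$. The origin is thus interior to $\Pi$, and the $s_A$ are the vertices of the scaled polar polytope $P=\mu\Pi^\circ$.

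It follows that every neuron is switching. Suppose that $i$ is not. The ray through $u_i$ meets a facet, in which some switching neuron $j$ is on, and at the meeting point $z_i>z_j\geq0$. The ray through $-u_i$ meets a facet, in which some switching neuron $j'$ is off, and there $z_i<z_{j'}\leq0$. So $i$ is switching after all.

\subsubsection{Equal edges}

Set $\tau=h/\mu$. On $A$, Eq.~\eqref{eq:hom} reads $\kappa=gC_A\kappa-g\tau s_A(s_A\cdot\kappa)$. Since $A$ spans $\R^n$ linearly,
\begin{equation}\label{eq:CA}
C_A=g^{-1}I+\tau s_As_A^T,\qquad\text{and hence}\qquad \nu=n/g+\tau|s_A|^2 .
\end{equation}
All vertices of $P$ therefore have the same norm $S$. Across a ridge as above,
\[
u_i-u_j=s_A-s_B,\qquad u_iu_i^T-u_ju_j^T=\tau\,(s_As_A^T-s_Bs_B^T).
\]
With $e=s_A-s_B\neq0$ and $f=u_i+u_j-\tau(s_A+s_B)$, the second equation says that $fe^T+ef^T=0$. Thus $f=0$, and
\begin{equation}\label{eq:edge}
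u_i=\frac\tau2(s_A+s_B)+\frac12(s_A-s_B).
\end{equation}
If $\tau=1$ or $\tau=-1$, then $z_i$ would vanish on $A$ or on $B$, contrary to (P1). So $\tau^2\neq1$. Taking norms in Eq.~\eqref{eq:edge} gives $4=4\tau^2S^2+(1-\tau^2)|e|^2$, and all edges of $P$ have the same length.

Every two-dimensional face of $P$ is now equilateral and inscribed in a circle. It is therefore a regular $k$-gon, with $k\geq5$ by Theorem~\ref{th:bound}.

\subsubsection{Pentagonal faces}

Fix such a $k$-gon and let $\alpha=\pi/k$. Choose a complex coordinate in its plane in which the midpoints of successive edges are $e^{2\mathrm{i}l\alpha}$, for $l=0,\dots,k-1$. The corresponding edge vectors are $2\mathrm{i}\tan(\alpha)\,e^{2\mathrm{i}l\alpha}$. The neuron $i$ that turns off along edge $0$ turns on along some edge $l$. Eq.~\eqref{eq:edge} expresses the point $u_i/\tau$ in terms of either edge, so that
\[
1-\frac{\mathrm{i}\tan\alpha}{\tau}=e^{2\mathrm{i}l\alpha}\Big(1+\frac{\mathrm{i}\tan\alpha}{\tau}\Big).
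\]
This gives $\tan l\alpha=-\tan(\alpha)/\tau$. Replacing $l$ by $k-l$ if necessary, and using $\tau^2\neq1$, we obtain
\begin{equation}\label{eq:star}
\frac1{|\tau|}=\frac{\tan(l\pi/k)}{\tan(\pi/k)},\qquad 2\leq l<k/2 .
\end{equation}

By Euler's formula, each three-dimensional face of $P$ has a face with at most five sides, hence a pentagon. The case $(k,l)=(5,2)$ gives $1/|\tau|=2+\sqrt5\approx4.24$.

At a vertex of a three-dimensional face, at least three polygons meet. Their angles are at least $108^\circ$ and sum to less than $360^\circ$. Each angle is thus below $144^\circ$, and $k\leq9$. The remaining values of the right side of Eq.~\eqref{eq:star} are, to two decimals,
\[
\begin{array}{c|cccccccc}
(k,l)&(6,2)&(7,2)&(7,3)&(8,2)&(8,3)&(9,2)&(9,3)&(9,4)\\\hline
\text{value}&3.00&2.60&9.10&2.41&5.83&2.31&4.76&15.58
\end{array}
\]
None equals $2+\sqrt5$, so all two-dimensional faces of $P$ are regular pentagons.

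Each three-dimensional face has three pentagons at every vertex, and is a regular dodecahedron. For $d=2$ this describes $P$. For $d=3$, exactly three dodecahedra surround each edge, because their dihedral angle exceeds $90^\circ$. Each vertex figure then has triangular faces and trivalent vertices, and is a tetrahedron. It is regular, since the four edges at the vertex have equal lengths and meet at $108^\circ$. Hence $P$ is the regular 120-cell.

\subsubsection{Neurons and couplings}

In both cases $P$ is centred at the origin, $|\tau|$ is known, and $|u_i|=1$ fixes the scale of $P$. Every neuron changes state across some ridge. The preferred directions are therefore exactly the vectors~\eqref{eq:edge}, taken over all oriented edges of $P$. As $P=-P$, this set does not depend on the sign of $\tau$.

There is thus at most one arrangement for each of $d=2$ and $d=3$, up to an orthogonal transformation. By Sec.~\ref{sec:narrow}, these arrangements are the icosahedron and the 600-cell.

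Finally, $P$ and $\tau$ determine the sets $\sigma_A$, because $z_i/\mu=u_i\cdot(\kappa/\mu)-\tau$ with $\kappa/\mu\in\partial P^\circ$. They then determine $g$ by Eq.~\eqref{eq:CA}. Each sign of $h$ allows at most one coupling, and Eqs.~\eqref{eq:narrow} and~\eqref{eq:broad} supply them. This completes the proof of Theorem~\ref{th:classification}.

\subsection{Toroidal RNNs}

The torus behaves differently: homogeneous networks of arbitrarily large size can keep it exactly with narrow bumps. Consider the rank five kernel $J_0+J_1\cos\theta_1+J_2\cos\theta_2$ of \citet{dibernardo}. For an integer $M\geq4$ and $\alpha=\pi/M$, place $N=2M^2$ neurons on the subgroup of points $(a\alpha,b\alpha)$ with $a,b\in\mathbb Z_{2M}$ and $a+b$ even. Set
\[
J_1=\frac{N}{1-\cos2\alpha},\qquad J_2=(1+2\cos\alpha)J_1,\qquad J_0<N-J_1-J_2 .
\]
Lemma~\ref{lem:clique} applies with $D=J_1(1-\cos a\alpha)+J_2(1-\cos b\alpha)-N$ at a non-zero offset $(a,b)$. This vanishes at $(\pm2,0)$ and $(\pm1,\pm1)$. It is positive at all other non-zero offsets, because it increases with $|a|,|b|\leq M$ and $J_2>J_1$. No cycle of three neighbours wraps around the torus, so the cliques are the faces of a triangular lattice. The ground states form a stable torus, embedded in four dimensions.

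\subsection{RNNs on the rotation group}

Index $N=60$ neurons by the rotations of the icosahedron. Let $J_{ij}=J_0+J_1\cos\vartheta_{ij}$, where $\vartheta_{ij}$ is the angle of the relative rotation. This is a group convolution of rank at most ten. The smallest non-zero angle is $72^\circ$, so Lemma~\ref{lem:clique} applies for $J_1=60/(1-\cos72^\circ)$ and $J_0<-J_1\cos72^\circ$.

As unit quaternions, the neurons are the antipodal pairs of vertices of the 600-cell, with neighbours $36^\circ$ apart. Lift one member of a clique, and lift the others to its neighbours. Two such lifts are at most $72^\circ$ apart, so their angle is $36^\circ$ and not $144^\circ$. Every clique thus lifts to a face of the 600-cell, and the ground states form a copy of $S^3/\{\pm1\}$. This equivariant RNN on a group of order 60 therefore has a stable manifold homeomorphic to $SO(3)$.

\section*{Discussion}

We asked whether the manifold of a spherical RNN can survive exactly at finite size. For reciprocal threshold-linear networks with positive inputs, and at the minimal embedding dimension, it can do so with arbitrarily small firing fields precisely for $d\leq3$. These are the spheres that describe a heading in the plane, a direction in space and, through unit quaternions, the orientation of a rigid body.

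The closest earlier work is that of \citet{noorman}, who found exact rings in small homogeneous networks. \citet{biswas} obtained further exact rings under constraints from the fly connectome. Theorem~\ref{th:classification} is the counterpart of the former result for $d\geq2$, where the infinite family of rings is replaced, hemispheres aside, by two arrangements. \citet{beiran} placed the populations of low-rank networks on regular polytopes and obtained isolated fixed points with the symmetry of the dual polytope. Other studies construct attractors by training or by sampling a manifold \citep{darshan,claudi}, or analyse what remains when an attractor or its symmetry is perturbed \citep{sagodi,mo}. Our bound concerns exact fixed points, and does not exclude slow spheres in higher dimensions.

Several ingredients are classical. Lemma~\ref{lem:clique} is the argument of \citet{motzkin} in network form. The link between cliques and co-active neurons was developed by \citet{xie} and \citet{curto}, and the latter also brought distance geometry into the subject. On its own, this mechanism gives no control over rank or embedding dimension. Property (P2) is related to the theorem of \citet{curtomorrison} that the supports of stable fixed points of a symmetric network are never nested.

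The absence of compact right-angled hyperbolic polytopes above dimension four is also well known \citep{vinberg,potyagailo}, and its proof likewise excludes triangular and quadrilateral faces. Together with Theorem~\ref{th:converse}, it would give $d\leq3$ for the sparsest spheres. In Theorem~\ref{th:bound} any number of neurons may fire, there is no reflection group, and the polar polytope is not assumed to be simple. The small faces are excluded by reciprocity instead, and Kalai's theorem supplies the last step.

The restriction to minimal manifolds is necessary. Take two networks from Sec.~\ref{sec:construction}, with spheres of dimensions $d_1$ and $d_2$ and a common $\gamma$, and couple them by setting $D_{ij}=0$ between them. The ground states form the join of the two spheres, which is a sphere of dimension $d=d_1+d_2+1$ without push--pull pairs. Its activations depend on two population vectors and on the division of the total rate, so that its embedding dimension is $d+2$. One extra dimension thus suffices for $4\leq d\leq7$. We do not know how many are needed for large $d$, or whether the bound $d\leq3$ holds without reciprocity.

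Like the finite rings of \citet{noorman}, all our attractors require finely tuned couplings. In Theorem~\ref{th:construction}, moreover, the coupling grows and the bump narrows as $N$ increases. Whether suitable gains and weights allow arbitrarily fine exact spheres in $d=2$ or $d=3$ with a bump of fixed width, other than a hemisphere, remains open.

\begin{thebibliography}{99}
\bibitem[Agol et al.(2001)]{agol} Agol, I., Long, D. D. and Reid, A. W. (2001). The Bianchi groups are separable on geometrically finite subgroups. \emph{Ann. of Math.} 153, 599--621.
\bibitem[Andreev(1970)]{andreev} Andreev, E. M. (1970). On convex polyhedra in Lobachevskii spaces. \emph{Math. USSR Sbornik} 10, 413--440.
\bibitem[Beiran et al.(2021)]{beiran} Beiran, M., Dubreuil, A., Valente, A., Mastrogiuseppe, F. and Ostojic, S. (2021). Shaping dynamics with multiple populations in low-rank recurrent networks. \emph{Neural Comput.} 33, 1572--1615.
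\bibitem[Ben-Yishai et al.(1995)]{benyishai} Ben-Yishai, R., Bar-Or, R. L. and Sompolinsky, H. (1995). Theory of orientation tuning in visual cortex. \emph{PNAS} 92, 3844--3848.
\bibitem[Biswas et al.(2024)]{biswas} Biswas, T., Stanoev, A., Romani, S. and Fitzgerald, J. E. (2024). From the fly connectome to exact ring attractor dynamics. bioRxiv preprint.
\bibitem[Claudi et al.(2025)]{claudi} Claudi, F., Chandra, S. and Fiete, I. R. (2025). A theory and recipe to construct general and biologically plausible integrating continuous attractor neural networks. \emph{eLife}, reviewed preprint 107224.
\bibitem[Coxeter(1973)]{coxeter} Coxeter, H. S. M. (1973). \emph{Regular Polytopes}, 3rd edn. Dover.
\bibitem[Curto et al.(2013)]{curto} Curto, C., Degeratu, A. and Itskov, V. (2013). Encoding binary neural codes in networks of threshold-linear neurons. \emph{Neural Comput.} 25, 2858--2903.
\bibitem[Curto and Morrison(2016)]{curtomorrison} Curto, C. and Morrison, K. (2016). Pattern completion in symmetric threshold-linear networks. \emph{Neural Comput.} 28, 2825--2852.
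\bibitem[Darshan and Rivkind(2022)]{darshan} Darshan, R. and Rivkind, A. (2022). Learning to represent continuous variables in heterogeneous neural networks. \emph{Cell Reports} 39, 110612.
\bibitem[Di Bernardo et al.(2025)]{dibernardo} Di Bernardo, A., Valente, A., Mastrogiuseppe, F. and Ostojic, S. (2025). Shaping manifolds in equivariant recurrent neural networks. arXiv:2511.04802.
\bibitem[Hahnloser et al.(2003)]{hahnloser} Hahnloser, R. H. R., Seung, H. S. and Slotine, J.-J. (2003). Permitted and forbidden sets in symmetric threshold-linear networks. \emph{Neural Comput.} 15, 621--638.
\bibitem[Kalai(1990)]{kalai} Kalai, G. (1990). On low-dimensional faces that high-dimensional polytopes must have. \emph{Combinatorica} 10, 271--280.
\bibitem[Mo(2026)]{mo} Mo, H. H. (2026). Symmetry, defects, and diffusion in continuous-memory recurrent networks. arXiv:2605.03338.
\bibitem[Mostow(1973)]{mostow} Mostow, G. D. (1973). \emph{Strong Rigidity of Locally Symmetric Spaces}. Princeton University Press.
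\bibitem[Motzkin and Straus(1965)]{motzkin} Motzkin, T. S. and Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.} 17, 533--540.
\bibitem[Noorman et al.(2024)]{noorman} Noorman, M., Hulse, B. K., Jayaraman, V., Romani, S. and Hermundstad, A. M. (2024). Maintaining and updating accurate internal representations of continuous variables with a handful of neurons. \emph{Nat. Neurosci.} 27, 2207--2217.
\bibitem[Potyagailo and Vinberg(2005)]{potyagailo} Potyagailo, L. and Vinberg, E. (2005). On right-angled reflection groups in hyperbolic spaces. \emph{Comment. Math. Helv.} 80, 63--73.
\bibitem[S\'agodi et al.(2024)]{sagodi} S\'agodi, \'A., Mart\'in-S\'anchez, G., Sok\'o{\l}, P. and Park, I. M. (2024). Back to the continuous attractor. \emph{NeurIPS} 37.
\bibitem[Scott(1978)]{scott} Scott, P. (1978). Subgroups of surface groups are almost geometric. \emph{J. London Math. Soc.} 17, 555--565.
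\bibitem[Vinberg(1985)]{vinberg} Vinberg, E. B. (1985). Hyperbolic reflection groups. \emph{Russian Math. Surveys} 40, 31--75.
\bibitem[Xie et al.(2002)]{xie} Xie, X., Hahnloser, R. H. R. and Seung, H. S. (2002). Selectively grouping neurons in recurrent networks of lateral inhibition. \emph{Neural Comput.} 14, 2627--2646.
\bibitem[Zhang(1996)]{zhang} Zhang, K. (1996). Representation of spatial orientation by the intrinsic dynamics of the head-direction cell ensemble: a theory. \emph{J. Neurosci.} 16, 2112--2126.
\end{thebibliography}

\appendix

\section{Convex and hyperbolic geometry}\label{app:geometry}

\subsection{Convex polytopes}

The boundary of a closed convex set with non-empty interior in $\R^n$, $n\geq2$, is a topological $(n-1)$-manifold. It is a sphere if the set is bounded, and has no compact component otherwise.

If a polytope $\Pi$ contains the origin in its interior, its \textbf{polar} is $\Pi^\circ=\{s:s\cdot\kappa\leq1\text{ for all }\kappa\in\Pi\}$. Facets, ridges and $(n-3)$-dimensional faces of $\Pi$ correspond to vertices, edges and two-dimensional faces of $\Pi^\circ$.

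\textbf{Kalai's theorem} states that every five-dimensional convex polytope has a two-dimensional face with three or four sides \citep{kalai}. Applied to a five-dimensional face, it gives the same conclusion in all higher dimensions.

A convex polytope with regular facets and regular vertex figures is regular. The regular four-dimensional polytope with dodecahedral facets is the 120-cell, and its polar is the 600-cell \citep{coxeter}.

\subsection{Right-angled hyperbolic polytopes}

In the \textbf{Klein model}, $\mathbb H^n$ is the open unit ball. The hyperplane $\xi\cdot p=1$, with $|\xi|>1$, lies at the distance $\varrho$ from the origin given by $|\xi|=\coth\varrho$. Two such hyperplanes are orthogonal if and only if $\xi\cdot\xi'=1$.

A compact polytope is \textbf{right-angled} if all its dihedral angles equal $90^\circ$. Such a polytope is simple, and the reflections in its facets generate a tiling of $\mathbb H^n$. The tiles are the chambers of a locally finite family of walls, any two of which are disjoint or orthogonal. The reflection group is presented by one involution for each facet, with adjacent facets commuting. Regular right-angled pentagons, dodecahedra and 120-cells exist for $n=2,3,4$ \citep{vinberg,potyagailo}.

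\textbf{Mostow rigidity} states that, for $n\geq3$, every isomorphism between cocompact discrete groups of isometries of $\mathbb H^n$ is conjugation by an isometry \citep{mostow}.

The \textbf{Pogorelov--Andreev theorem} states that a simple three-dimensional polytope has a compact right-angled realization if and only if it is not a tetrahedron and, in its dual triangulation, every 3-cycle bounds a face and every 4-cycle has a chord \citep{andreev}.

\section{Stability}\label{app:stability}

We prove Lemma~\ref{lem:stability}. Norms and gradients refer to $\langle\cdot,\cdot\rangle$. Assume that $0<\Delta t\leq1$ and $\epsilon=1/\Delta t-\|I-W\|/2>0$.

Let $z$ and $z'$ be successive states, with rates $r$ and $r'$, and let $\delta=r'-r$. Eq.~\eqref{eq:rnn} gives $\nabla E(r)=z^--(z'-z)/\Delta t$. Moreover
\[
\langle z^-,\delta\rangle=\langle z^-,r'\rangle,\qquad
\langle z'-z,\delta\rangle=\|\delta\|^2+\langle z^-,r'\rangle+\langle z'^-,r\rangle .
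\]
Hence $\langle\nabla E(r),\delta\rangle\leq-\|\delta\|^2/\Delta t$, and
\begin{equation}\label{eq:descent}
E(r')\leq E(r)-\epsilon\|\delta\|^2 .
\end{equation}
The rates therefore remain bounded, and $\epsilon\sum_t\|\delta^t\|^2\leq E(r^0)-\min E$.

The velocity $a^t=-z^t+\one+Wr^t$ obeys $a^{t+1}=(1-\Delta t)a^t+W\delta^t$. It follows that $a^t\to0$ and that, for a constant $C'$,
\begin{equation}\label{eq:velocity}
\sup_t\|a^t\|\leq\|a^0\|+C'\sqrt{E(r^0)-\min E}.
\end{equation}
Thus $z^t=\one+Wr^t-a^t$ is bounded, and all its limit points are fixed points. At a fixed point $E=-m/2$, which takes finitely many values by Sec.~\ref{sec:model}.

Suppose that $z^0$ is close to the set of ground states. Then $E(r^t)$ stays close to $\min E$, so $r^t$ stays close to the compact set of minimizers. By Eq.~\eqref{eq:velocity}, $z^t$ stays close to the ground states. Its limit points are fixed points with energy below every other value taken at a fixed point, so they are ground states. This proves asymptotic stability.

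Finally, suppose that $E$ can be lowered by arbitrarily small changes in the active rates of a fixed point $z^*$. Then there are initial states of lower energy arbitrarily close to $z^*$. By Eq.~\eqref{eq:descent}, their limit points are fixed points of lower energy. As only finitely many energies occur, these lie outside a fixed neighbourhood of $z^*$, and $z^*$ is unstable.

\end{document}
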